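# Only KL Divergence Admits Multi-group Attribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalan, Narodytska, Reingold, Sharan and Wieder showed that reweighting a distribution $P$ to match a target $R$ on a multicalibrated partition attributes the Kullback-Leibler (KL) divergence to many overlapping sub-populations. One of their guarantees is *improvement*: the reweighted model is no farther from $R$ than $P$ was. We ask which other divergences have this property, and show that up to a monotone change of scale there are none. We assume only that the divergence is unchanged when a point is split into pieces. We do not assume additivity, convexity, data processing or measurability. The characterization rests on an exact reachability theorem: once points may be split, finitely many reweightings turn $P$ into *any* distribution that is closer to $R$ in KL divergence. For divergences that satisfy data processing, we also prove a robust version that is tight up to a constant factor. Finally, we show that the obstruction applies to all learning algorithms. For every continuous data-processing divergence that is not a function of KL, attribution with a single nontrivial group needs a number of samples linear in the size of the domain.

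## 1 Introduction

Reweighting is a standard way to bring a model in line with data. Consider an epidemiologist who holds a model $P$ of last year's patients, and who learns what fraction of this year's patients $R$ are elderly. She rescales the elderly and the non-elderly parts of $P$ to match this fraction, and calls the result $Q$. Having added only correct information, she expects $Q$ to be at least as close to $R$ as $P$ was.

Whether she is right depends on how she measures closeness. Take four types of patients, of which the first two are elderly, and let

$$R=(.4,\ .1,\ .4,\ .1),\qquad P=(.4,\ .4,\ .02,\ .18),\qquad Q=(.25,\ .25,\ .05,\ .45).$$

The KL divergence $D(R\|P)=\mathbb E_R[\log (R/P)]$ falls from about $1.00$ to about $0.78$ when $Q$ replaces $P$. The total variation distance rises from $0.38$ to $0.5$.

Her expectation is one of the desiderata behind *multi-group attribution*, introduced by Gopalan et al. [GNRSW22]. Their theory is developed for KL divergence, and they remark that they see no analogous link to Rényi divergence. Yet the desiderata make sense for any measure of discrepancy. This leads to the question that we study: which divergences can be attributed to sub-populations?

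### 1.1 Attribution for a general divergence

For a partition $\mathcal S$ of the domain $\mathcal X$, the *$(R,\mathcal S)$-reweighting* of $P$ is the distribution

$$Q(x)=P(x)\,\frac{R(S)}{P(S)}\qquad\text{for } x\in S\in\mathcal S .$$

The partition is exactly *multicalibrated* for a family $\mathcal C$ of sets if $R|_S(C)=P|_S(C)$ for all $S\in\mathcal S$ and $C\in\mathcal C$ [HKRR18, GRSW21]. In that case, Theorem 4.1 of [GNRSW22] shows that every $C\in\mathcal C$ satisfies *multiaccuracy*, $Q(C)=R(C)$, and the *Pythagorean property*

$$D(R|_C\|P|_C)=D(R|_C\|Q|_C)+D(Q|_C\|P|_C).\tag{1}$$

So each term on the right is at most the left side. The bound on the first term is called *improvement*, and the bound on the second is called *soundness*.

To ask for such guarantees in general, we take a broad view of what a divergence is.

**Definition 1.1.** A *divergence* is a real-valued function $\Delta(R\|P)$ of pairs of distributions that is unchanged when points are relabeled, or are split into pieces in the same proportions under $R$ and $P$. It is *improving* if $\Delta(R\|Q)\le\Delta(R\|P)$ whenever $Q$ is an $(R,\mathcal S)$-reweighting of $P$.

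All $f$-divergences and Rényi divergences, and all functions of them, are divergences in this sense.

Being improving is exactly what it takes for multicalibration to guarantee improvement on every group. It is necessary because every partition is multicalibrated for $\mathcal C=\{\mathcal X\}$. It is sufficient because, for an exactly multicalibrated partition, $Q|_C$ is itself a reweighting of $P|_C$ toward $R|_C$.

### 1.2 Improvement as a question of reachability

Soundness is a mild requirement. The pair $(Q,P)$ is the image of $(R,P)$ under the channel that resamples a point from $P$ conditioned on its cell. So reweighting is sound for every divergence that satisfies data processing.

Improvement looks equally mild, since it is a single inequality and gives no functional equation to solve. Its strength comes from iteration. An improving divergence cannot increase along any *sequence* of reweightings, so we need to know where such sequences can lead. By (1), the KL divergence to $R$ drops whenever the model changes. We will show that this is the only constraint.

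## 2 Overview of our results

### 2.1 Improvement characterizes KL divergence

Theorem 4.1 says that if $D(R\|P')<D(R\|P)$, then after splitting points, finitely many reweightings toward $R$ take $P$ exactly to $P'$. The endpoint may be much worse than $P$ in other divergences, and may err in the opposite direction at every point.

It follows (Theorem 4.7) that a divergence $\Delta$ is improving if and only if, for all pairs on all domains,

$$D(R'\|P')<D(R\|P)\quad\Longrightarrow\quad \Delta(R'\|P')\le\Delta(R\|P).\tag{2}$$

Thus $\Delta$ is a nondecreasing function of $D$, except possibly at countably many values of $D$. In particular, improvement implies soundness. The only nonnegative divergences that satisfy the Pythagorean property for all reweightings are the multiples of KL.

### 2.2 Approximate improvement

With finite samples, attribution holds only up to an additive slack. Suppose that a data-processing divergence $\Delta$ ranks two pairs in the opposite order to KL, with margin $g$ in KL and margin $g'$ in $\Delta$. Suppose also that both pairs have density ratios in $[1/B,B]$. Theorem 5.1 shows that some reweighting on a single set and its complement then increases $\Delta$ by

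$$\Omega\!\left(\frac{g\,g'}{\log^2 B}\right).$$

This bound does not depend on the domain, and it is optimal up to the constant.

### 2.3 A lower bound for all algorithms

One might hope to avoid the obstruction by using models that do not come from partitions. Theorem 6.1 rules this out. For a single group, the worst increase in $\Delta$ caused by reweighting is an exact threshold for the slack in improvement. At or above the threshold, $O(1/\alpha^2)$ samples suffice, where $\alpha$ is the multiaccuracy error. Below it, every algorithm needs $\Omega(|\mathcal X|)$ samples for some constant $\alpha$, even when $P$ is known and uniform.

For KL divergence, attribution is a tractable substitute for estimation, which needs a sample size polynomial in $|\mathcal X|$ [GNRSW22]. For total variation distance the order is reversed. It can be estimated to constant accuracy from $O(|\mathcal X|/\log|\mathcal X|)$ samples [VV11], which is fewer than attribution requires.

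### 2.4 Summary of our contributions

1. We determine exactly which models are reachable by reweighting, and deduce that improvement alone characterizes KL divergence (Section 4).
2. We prove a tight robust form of this characterization (Section 5).
3. We locate the slack at which the sample complexity of improvement jumps from constant to linear in the domain size (Section 6).

Section 7 compares these results with earlier work. Two proofs are deferred to Appendix A.

## 3 Notation and Definitions

**Notation.** All distributions, including the outputs of algorithms, have finite domains and full support. Logarithms are natural. A pair $(R,P)$ is *$B$-bounded* if $1/B\le R(x)/P(x)\le B$ for all $x$, in which case $D(R\|P)\le\log B$.

The *symmetric pair* with parameter $s\ge0$ is $R=(e^s,1)/(1+e^s)$ and $P=(1,e^s)/(1+e^s)$. Its KL divergence is $s\tanh(s/2)$, which is continuous and strictly increasing from $0$ to $\infty$.

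**Splitting.** A *splitting* of $\mathcal X$ consists of a finite set $\tilde{\mathcal X}$, a surjection $\pi:\tilde{\mathcal X}\to\mathcal X$, and proportions $\theta(z)>0$ that sum to $1$ over each fiber of $\pi$. A distribution $M$ on $\mathcal X$ *lifts* to $\tilde M(z)=\theta(z)M(\pi(z))$. The invariance in Definition 1.1 means that $\Delta(\tilde R\|\tilde P)=\Delta(R\|P)$.

Splittings compose. Lifting commutes with reweighting if we pull the partition back along $\pi$. The pair $(R\otimes M,P\otimes M)$ is a lift of $(R,P)$, and every pair $(R,R)$ is a lift of the pair on one point.

**Further properties.** We assume the following only where stated. A divergence satisfies *data processing* if $\Delta(KR\|KP)\le\Delta(R\|P)$ for every channel $K$, where outputs of probability zero are discarded. It is *continuous* if it is jointly continuous in $(R,P)$ on each domain. It is *additive* if

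$$\Delta(R_1\otimes R_2\|P_1\otimes P_2)=\Delta(R_1\|P_1)+\Delta(R_2\|P_2).$$

**The defect.** The next quantity measures how badly improvement can fail for a single group.

**Definition 3.1.** The *defect* $\beta_\Delta(B)$ is the supremum of $\Delta(R\|Q)-\Delta(R\|P)$ over all $B$-bounded pairs $(R,P)$ and all $(R,\mathcal S)$-reweightings $Q$ of $P$ in which $\mathcal S$ has two cells.

Taking $P=R$ shows that $\beta_\Delta(B)\ge0$.

## 4 KL divergence from improvement

This section proves the reachability theorem and then derives the characterization from it.

**Theorem 4.1.** *Let $R,P,P'$ be distributions on $\mathcal X$ with $P'\ne P$. The following are equivalent.*

1. *$D(R\|P')<D(R\|P)$.*
2. *On some splitting of $\mathcal X$ there is a finite sequence $\tilde P=Q_0,Q_1,\dots,Q_n=\tilde P'$ in which each $Q_i$ is an $(\tilde R,\mathcal S_i)$-reweighting of $Q_{i-1}$.*

Splitting cannot be omitted, since a fixed domain has only countably many finite sequences of partitions. Item 2 implies item 1 by Equation (1), applied to the whole domain. For the converse, we first restate reweighting in a form that does not mention splittings.

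In this section a *measure* is a finitely supported measure on $\mathcal X\times(0,\infty)$. It is nonnegative and nonzero unless we call it signed. Mass at $(x,u)$ stands for the $R$-mass of those pieces of $x$ on which the current model equals $u$ times $R$.

Write $|\mu|$ for the total mass of $\mu$, and $\mathrm{av}(\mu)=\int u\,d\mu/|\mu|$ for its *mean*. Let $\tau_m$ be the pushforward under $(x,u)\mapsto(x,mu)$. Reweighting a cell rescales it to have mean $1$, so we define

$$\mu^\circ=\tau_{1/\mathrm{av}(\mu)}\,\mu .$$

A *step* writes a measure as a finite sum $\sum_i\mu_i$ of *cells* and replaces it by $\sum_i\mu_i^\circ$. We write $\mu\Rightarrow\mu'$ if finitely many steps, possibly none, lead from $\mu$ to $\mu'$.

A *profile* is a measure with mean $1$ whose marginal on $\mathcal X$ is $R$. Steps take profiles to profiles. A distribution $M$ has the profile $\nu_M=\sum_xR(x)\,\delta_{(x,\,M(x)/R(x))}$. Let $F(u)=u-1-\log u$, and for a profile $\nu$ let

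$$H(\nu)=\int F(u)\,d\nu=-\int\log u\,d\nu .$$

Then $H(\nu_M)=D(R\|M)$. The following bookkeeping lemma is proved in Appendix A.

**Lemma 4.2.**

*(a) If $\nu_P\Rightarrow\nu_{P'}$, then item 2 of Theorem 4.1 holds.*

*(b) If $\nu_i\Rightarrow\nu_i'$ for profiles $\nu_1,\dots,\nu_k$, then $\sum_ip_i\nu_i\Rightarrow\sum_ip_i\nu_i'$ for every probability vector $p$.*

*(c) Every profile $\nu$ satisfies $\nu\Rightarrow\nu_R$.*

The plan is as follows. We first show that any change of profile that lowers $H$ is the net effect of some collection of cells, ignoring whether the mass for those cells is available. We then produce a small amount of that mass and reuse it many times as a catalyst. Finally we dispose of the catalyst exactly.

Let $\mathcal K$ be the set of signed measures of the form $\sum_i(\mu_i^\circ-\mu_i)$, where the sum is finite. It is closed under addition. Our basic move uses two cells that almost trade places, one scaled up by $m$ and the other scaled down by $m$.

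**Lemma 4.3.** *Let $m>1$, and let $\lambda$ be a signed measure with negative part $\lambda^-$. If*

$$\int(1-mu)\,d\lambda>(m-1)\int\big(1+2|u-1|\big)\,d\lambda^-,\tag{3}$$

*then $\tau_m\lambda-\lambda\in\mathcal K$.*

*Proof.* Fix $x_0\in\mathcal X$ and let $t=\int(u-1)\,d\lambda^-$. Add mass $2|t|$ to $\lambda^-$, placing it at $(x_0,1/2)$ if $t>0$ and at $(x_0,3/2)$ otherwise. The result integrates $u-1$ to zero, and its mass is at most $\int(1+2|u-1|)\,d\lambda^-$. By (3), we can add a further positive mass at $(x_0,1)$ to obtain a measure $\rho\ge\lambda^-$ with

$$\mathrm{av}(\rho)=1,\qquad (m-1)|\rho|=\int(1-mu)\,d\lambda .$$

Then $\mu=\rho+\lambda$ is nonnegative and nonzero, and

$$\int(mu-1)\,d\mu=(m-1)|\rho|-\int(1-mu)\,d\lambda=0 .$$

So $\mu^\circ=\tau_m\mu$. Also $(\tau_m\rho)^\circ=\rho$. The two cells $\mu$ and $\tau_m\rho$ therefore have net effect

$$(\tau_m\mu-\mu)+(\rho-\tau_m\rho)=\tau_m\lambda-\lambda.\qquad\square$$

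**Lemma 4.4.** *If $\nu,\nu'$ are profiles with $H(\nu')<H(\nu)$, then $\nu'-\nu\in\mathcal K$.*

*Proof.* We start with a commensurable case.

*Claim.* Consider finitely many points $x_i\in\mathcal X$ and numbers $p_i,u_i,v_i>0$. Suppose that $v_i=u_ie^{k_i\xi}$ for integers $k_i$ and a common $\xi>0$, and that $\sum_ip_i(F(u_i)-F(v_i))>0$. Then

$$\sum_ip_i\big(\delta_{(x_i,v_i)}-\delta_{(x_i,u_i)}\big)\in\mathcal K.$$

To prove the claim, let $n$ be a positive integer, put $m=e^{\xi/n}$, and set $\lambda=\sum_ip_i\lambda_i$, where

$$\lambda_i=\sum_{j=0}^{nk_i-1}\delta_{(x_i,\,u_im^j)}\ \ \text{ if }k_i\ge0,\qquad \lambda_i=-\sum_{j=nk_i}^{-1}\delta_{(x_i,\,u_im^j)}\ \ \text{ if }k_i<0 .$$

In both cases $\tau_m\lambda_i-\lambda_i$ telescopes to $\delta_{(x_i,v_i)}-\delta_{(x_i,u_i)}$. By convergence of Riemann sums, as $n\to\infty$,

$$\frac{\xi}{n}\int(1-mu)\,d\lambda_i\ \longrightarrow\ \int_{\log u_i}^{\log v_i}(1-e^s)\,ds=F(u_i)-F(v_i).$$

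Hence the left side of (3) tends to $+\infty$. The right side stays bounded, because $m-1=O(1/n)$, the mass of $\lambda^-$ is $O(n)$, and the values of $u$ stay bounded. For large $n$, Lemma 4.3 gives the claim.

Now consider the general case. Since $\nu$ and $\nu'$ have the same marginal on $\mathcal X$, we can write $\nu=\sum_ip_i\delta_{(x_i,u_i)}$ and $\nu'=\sum_ip_i\delta_{(x_i,v_i)}$. The function $F$ is continuous and has no local maximum. So we can choose $v_i'$ near $v_i$ such that

$$\log(v_i'/u_i)\in\mathbb Q,\qquad F(v_i')>F(v_i),\qquad \sum_ip_iF(v_i')<H(\nu).$$

Apply the claim once to all the moves $u_i\to v_i'$ together. Then apply it to each move $v_i'\to v_i$ separately, with $\xi=|\log(v_i/v_i')|$. The resulting elements of $\mathcal K$ sum to $\nu'-\nu$. $\square$

Next we produce the catalyst.

**Lemma 4.5.** *Let $\nu$ be a profile with $H(\nu)>0$, and let $Y\subset\mathcal X\times(0,\infty)$ be finite. Then $\nu\Rightarrow\kappa$ for some profile $\kappa$ whose support contains $Y$.*

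*Proof.* By Lemma 4.2(b), it suffices to treat $Y=\{(x,v)\}$.

Since $\nu$ has mean $1$ and $H(\nu)>0$, it has atoms with values $a<1<b$. Let $r=b/a$. Using small amounts of these two atoms, form one cell with mean $ar^{1/4}$ and another with mean $ar^{3/4}$. Put the remaining mass in a third cell. After this step there are atoms with values $r^{3/4}$ and $r^{-3/4}$, whose ratio is $r^{3/2}$. By iterating, we reach profiles that have both arbitrarily large and arbitrarily small values.

Let $(x,u_0)$ be an atom of $\nu$. Choose $\nu_1$ with $\nu\Rightarrow\nu_1$ that has atoms with values on both sides of $u_0/v$. By Lemma 4.2(b), $\nu\Rightarrow(\nu+\nu_1)/2$. From small amounts of those two atoms and a sufficiently small positive amount of $(x,u_0)$, we can form a cell with mean $u_0/v$. A step that uses this cell creates an atom at $(x,v)$. $\square$

**Lemma 4.6.** *If $\nu,\nu'$ are profiles with $H(\nu')<H(\nu)$, then $\nu\Rightarrow(1-\gamma)\nu'+\gamma\nu_R$ for every $\gamma\in(0,1)$.*

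*Proof.* By Lemma 4.4, we can write $\nu'-\nu=\sum_i(\mu_i^\circ-\mu_i)$. Let $\mu=\sum_i\mu_i$. Since $\nu$, $\nu'$ and each $\mu_i^\circ$ have mean $1$, so does $\mu$.

We have $H(\nu)>H(\nu')\ge0$, so Lemma 4.5 gives a profile $\kappa$ with $\nu\Rightarrow\kappa$ whose support contains that of $\mu$. Choose $n$ so large that $\epsilon=(1-\gamma)/n$ satisfies $\epsilon\mu\le\gamma\kappa$, and let

$$\sigma_j=(1-\gamma-j\epsilon)\,\nu+j\epsilon\,\nu'+\gamma\kappa\qquad(0\le j\le n).$$

By Lemma 4.2(b), $\nu\Rightarrow\sigma_0$. For $j<n$, decompose $\sigma_j$ into the cells $\epsilon\mu_i$ and the remainder $\sigma_j-\epsilon\mu$. The remainder is nonnegative and has mean $1$, so the step leaves it unchanged. The step therefore adds $\epsilon(\nu'-\nu)$ and produces $\sigma_{j+1}$. Finally, Lemma 4.2(b) and (c) give

$$\sigma_n=(1-\gamma)\nu'+\gamma\kappa\ \Rightarrow\ (1-\gamma)\nu'+\gamma\nu_R.\qquad\square$$

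To remove the residue $\gamma\nu_R$, we aim at a profile that already contains it and is one step away from $\nu_{P'}$.

*Proof of Theorem 4.1.* Assume item 1. Take a finitely supported positive random variable $\mathbf c$ with mean $1$ that takes each value $R(x)/P'(x)$ with positive probability. By mixing its law with a point mass at $1$, we can also ensure that $-\mathbb E[\log\mathbf c]<H(\nu_P)-H(\nu_{P'})$. Define the profile

$$\sigma=\sum_c\Pr[\mathbf c=c]\;\tau_c\,\nu_{P'} .$$

Using the summands as cells, one step takes $\sigma$ to $\nu_{P'}$. Moreover, $H(\sigma)=H(\nu_{P'})-\mathbb E[\log\mathbf c]<H(\nu_P)$.

By the choice of $\mathbf c$, the profile $\sigma$ has an atom at $(x,1)$ for every $x$. Hence, for small $\gamma>0$, the measure $\nu'=(\sigma-\gamma\nu_R)/(1-\gamma)$ is a profile, and

$$H(\nu')=\frac{H(\sigma)}{1-\gamma}<H(\nu_P).$$

Lemma 4.6 gives $\nu_P\Rightarrow\sigma\Rightarrow\nu_{P'}$, and Lemma 4.2(a) completes the proof. $\square$

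### 4.1 The characterization

**Theorem 4.7.** *A divergence $\Delta$ is improving if and only if it satisfies (2). In that case there is a nondecreasing function $\phi$ and a countable set $E$ such that $\Delta(R\|P)=\phi(D(R\|P))$ whenever $D(R\|P)\notin E$.*

*Proof.* A reweighting either leaves $P$ unchanged or strictly lowers the KL divergence. So (2) implies that $\Delta$ is improving.

Conversely, let $\Delta$ be improving and let $D(R'\|P')<D(R\|P)$. Apply Theorem 4.1 with target $R\otimes R'$, initial model $P\otimes R'$ and final model $R\otimes P'$. Improvement along the sequence, together with invariance under splitting, gives

$$\Delta(R'\|P')=\Delta(R\otimes R'\|R\otimes P')\le\Delta(R\otimes R'\|P\otimes R')=\Delta(R\|P).$$

For the last assertion, let $I_t$ be the set of values of $\Delta$ on pairs with $D=t$. Each $I_t$ with $t\ge0$ is nonempty, $I_0$ is a singleton, and $\sup I_s\le\inf I_t$ for $s<t$. So $\phi(t)=\inf I_t$ is finite and nondecreasing. The open intervals $(\inf I_t,\sup I_t)$ are disjoint, so only countably many of them are nonempty. $\square$

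The exceptional set is unavoidable, since (2) leaves $\Delta$ free to vary within a jump of $\phi$.

**Corollary 4.8.** *Let $\Delta$ be a divergence.*

*(a) If $\Delta$ is improving, then it satisfies data processing, and hence soundness.*

*(b) If $\Delta$ is improving and continuous, then $\Delta=\phi(D)$ everywhere, with $\phi$ continuous and nondecreasing.*

*(c) If $\Delta$ is improving and additive, then $\Delta=cD$ for some $c\ge0$.*

*(d) If $\Delta\ge0$ and $\Delta(R\|P)=\Delta(R\|Q)+\Delta(Q\|P)$ for all reweightings $Q$, then $\Delta=cD$ for some $c\ge0$.*

*Proof.* (a) If a channel $K$ strictly lowers $D$, apply (2). Otherwise equality holds in the log-sum inequality. Then for each output $y$, the ratio $R(x)/P(x)$ is constant over those $x$ with $K(y|x)>0$. So the pair $\big(R(x)K(y|x),\,P(x)K(y|x)\big)$ is a lift of both $(R,P)$ and $(KR,KP)$, and $\Delta$ is unchanged.

(b) Suppose that $D(R'\|P')=D(R\|P)>0$. Replacing $P'$ by $(1-\epsilon)P'+\epsilon R'$ strictly lowers the KL divergence. Applying (2) and letting $\epsilon\to0$ gives $\Delta(R'\|P')\le\Delta(R\|P)$, and by symmetry the two are equal. Evaluating $\Delta$ on the symmetric pairs shows that $\phi$ is continuous.

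(c) Additivity forces $\Delta=0$ on the one-point pair, so $\Delta\ge0$ by (2). Take two pairs with KL divergences $D_1,D_2>0$ and $\Delta$-values $\Delta_1,\Delta_2$. Applying (2) to their tensor powers shows that $n\Delta_1\le m\Delta_2$ whenever $nD_1<mD_2$. Hence $\Delta_1/D_1\le\Delta_2/D_2$, and by symmetry the ratio is constant.

(d) Such a $\Delta$ is improving. Reweighting $P_1\otimes P_2$ toward $R_1\otimes R_2$ according to the first coordinate gives $Q=R_1\otimes P_2$. For this $Q$, the assumed identity says that $\Delta$ is additive. Now apply (c). $\square$

By (c), no Rényi divergence of positive order other than $1$ is improving.

Similarly, the only improving $f$-divergences are the multiples of KL. Multiplying both distributions by $t\in(0,1)$ and adding a common point of mass $1-t$ multiplies every $f$-divergence by $t$. So the function $\phi$ in (b) must be linear.

## 5 Approximate KL from approximate improvement

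When $\Delta$ satisfies data processing, we may merge the pieces of a point after each reweighting. This gives a quantitative bound that uses only two-cell partitions.

**Theorem 5.1.** *Let $\Delta$ satisfy data processing and let $B\ge e$. If $(R,P)$ and $(R',P')$ are $B$-bounded and $g=D(R\|P)-D(R'\|P')>0$, then*

$$\Delta(R'\|P')-\Delta(R\|P)\ \le\ \frac{100\log^2B}{g}\;\beta_\Delta(B^2).$$

The first ingredient says that one reweighting can move the model in any direction, provided that the KL divergence drops by more than the square of the step size.

**Lemma 5.2.** *Let $\Delta$ satisfy data processing, and let $(R,P)$ be $B$-bounded. Let $P'=(1+h)P$ be a distribution with $\max_xh(x)^2<D(R\|P)-D(R\|P')$. Then $\Delta(R\|P')\le\Delta(R\|P)+\beta_\Delta(B)$.*

*Proof.* We have $\mathbb E_P[h]=0$ and

$$\mathbb E_R[h]\ge\mathbb E_R[\log(1+h)]=D(R\|P)-D(R\|P')>\max_xh(x)^2 .$$

Let $\delta=\sqrt{\mathbb E_R[h]}$, so that $|h|<\delta$. Split each $x$ into $(x,+)$ and $(x,-)$ in proportions $(1\pm h(x)/\delta)/2$, and partition according to the sign. The two cells have mass $1/2$ under $\tilde P$ and mass $(1\pm\delta)/2$ under $\tilde R$. The reweighting $Q$ therefore has marginal

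$$\sum_\pm P(x)\,\frac{1\pm h(x)/\delta}{2}\,(1\pm\delta)=P(x)\big(1+h(x)\big)=P'(x)$$

on $\mathcal X$. By data processing,

$$\Delta(R\|P')\le\Delta(\tilde R\|Q)\le\Delta(\tilde R\|\tilde P)+\beta_\Delta(B)=\Delta(R\|P)+\beta_\Delta(B).\qquad\square$$

To prove the theorem, we place the two pairs side by side and slowly transfer divergence from the first to the second. Along a path of length $L$, taking $k$ small steps loses about $L^2/k$ of KL divergence in total, and we can afford to lose $g$.

*Proof of Theorem 5.1.* Let $L=2\log B$ and

$$\ell(s)=\log\frac{1+s(B-1)}{1-s(1-1/B)},$$

which is an increasing bijection from $[0,1]$ to $[0,L]$. For $a=\ell(s)$, let $P_a=(1-s)R+sP$. With $u=P(x)/R(x)\in[1/B,B]$, we have

$$\Big|\frac{d}{ds}\log P_{\ell(s)}(x)\Big|=\frac{|u-1|}{1+s(u-1)}\le\ell'(s).$$

So $\log P_a(x)$ is $1$-Lipschitz in $a$. Define $P'_b$ from $(R',P')$ in the same way, and let

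$$\mathcal E(a,b)=D(R\otimes R'\|P_a\otimes P_b'),\qquad \Phi(a,b)=\Delta(R\otimes R'\|P_a\otimes P_b').$$

All these pairs are $B^2$-bounded, and $\mathcal E$ is continuous. Both $\mathcal E$ and $\Phi$ are nondecreasing in each argument. Indeed, we can lower $a$ by the channel that replaces the first coordinate with a fresh sample from $R$ with a suitable probability, and similarly for $b$. We must compare $\Phi(L,0)=\Delta(R\|P)$ with $\Phi(0,L)=\Delta(R'\|P')$.

Let $k=\lfloor10L^2/g\rfloor+1$ and $\eta=L/k$. Since $g\le L/2$, we have $\eta<1/20$, and hence $(e^{2\eta}-1)^2<5\eta^2$.

Start at $(a,b)=(L,0)$. As long as $a>0$ and $b<L$, let $a^-$ be the largest multiple of $\eta$ strictly below $a$, and let $b^+$ be the smallest multiple of $\eta$ strictly above $b$. Then make one of two moves.

- If $\mathcal E(a,b)-\mathcal E(a^-,b)<5\eta^2$, move to $(a^-,b)$. This does not increase $\Phi$.
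- Otherwise, follow the segments from $(a^-,b)$ to $(a^-,b^+)$ to $(a,b^+)$. Along them, the quantity $\mathcal E(a,b)-\mathcal E(\cdot)$ goes from at least $5\eta^2$ to at most $0$. Move to a point where it equals $5\eta^2$. The model changes by a factor $1+h$ with $|h|\le e^{2\eta}-1$. By Lemma 5.2, $\Phi$ increases by at most $\beta_\Delta(B^2)$.

Each move takes at least one coordinate to its next multiple of $\eta$, and neither coordinate reverses direction. So the process stops after at most $2k$ moves.

In total, $\mathcal E$ drops by at most $10k\eta^2=10L^2/k<g$. The final point therefore has $\mathcal E(a,b)>\mathcal E(0,L)$, which rules out $a=0$. So $b=L$, and

$$\Phi(0,L)\le\Phi(a,L)\le\Phi(L,0)+2k\,\beta_\Delta(B^2).$$

Finally, $L^2/g\ge2L\ge4$ gives $2k\le20L^2/g+2\le100\log^2B/g$. $\square$

The next lemma, proved in Appendix A, shows that the constant $100$ cannot be replaced by anything below $1/32$. This holds for every $B\ge e^4$ and every $0<g\le(\log B)/16$.

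**Lemma 5.3.** *For all $B\ge e^4$ and $\lambda\in(0,1]$, there is an $f$-divergence $\Delta$ with $\beta_\Delta(B^2)\le\lambda^2/8$, and there are two $B$-bounded pairs with*

$$D(R\|P)-D(R'\|P')=\Delta(R'\|P')-\Delta(R\|P)=\frac{\lambda\log B}{16}.$$

## 6 No attribution for other divergences

We now allow arbitrary models and arbitrary randomized algorithms. In the *$(\alpha,\beta,B)$ improvement problem* for $\Delta$, an algorithm is given $P$, a set $C\subseteq\mathcal X$, and independent samples from an unknown $R$ such that $(R,P)$ is $B$-bounded. It must output a distribution $Q$ with

$$|Q(C)-R(C)|\le\alpha,\qquad \Delta(R\|Q)\le\Delta(R\|P)+\beta.\tag{4}$$

For nonnegative $\Delta$, these conditions follow from the $(\alpha,\beta)$ multi-group attribution of [GNRSW22] for the family $\{\mathcal X,C\}$, with $\Delta$ in place of $D$. So a lower bound for this problem is also a lower bound for attribution.

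**Theorem 6.1.** *Let $\Delta$ be continuous and satisfy data processing. Let $B>1$ and $\beta\ge0$.*

1. *If $\beta\ge\beta_\Delta(B)$, then for every $\alpha\in(0,1)$ the problem can be solved with probability at least $9/10$ from $O(1/\alpha^2)$ samples, on every domain.*
2. *If $\beta<\beta_\Delta(B)$, then there are constants $\alpha,c>0$ and arbitrarily large domains $\mathcal X$, each with a set $C$ and with $P$ uniform, such that the following holds. Every algorithm that draws at most $c|\mathcal X|$ samples fails with probability at least $9/10$ on some $R$.*

*Proof of item 1.* If $C$ is empty or equal to $\mathcal X$, output $P$. Otherwise let $Q_r=rP|_C+(1-r)P|_{\bar C}$. We claim that

$$\Delta(R\|Q_r)\le\Delta(R\|P)+\beta_\Delta(B)$$

for every $r$ between $P(C)$ and $R(C)$.

To see this, split each point according to a bit that equals the indicator of $C$, flipped with probability $s\in[0,1/2]$. Reweight according to this bit, and then forget it. The resulting importance weights are constant on $C$ and on $\bar C$, so the result is $Q_{r(s)}$ for some $r(s)$. It satisfies the claimed bound by data processing. The function $r(s)$ is continuous, with $r(0)=R(C)$ and $r(1/2)=P(C)$, which proves the claim.

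The algorithm computes the empirical frequency $\hat r$ of $C$, which is within $\alpha/2$ of $R(C)$ with probability at least $9/10$. It outputs $Q_r$, where $r$ is the point of $[\hat r-\alpha/2,\hat r+\alpha/2]$ nearest to $P(C)$. When the estimate is accurate, this $r$ lies between $P(C)$ and $R(C)$ and is within $\alpha$ of $R(C)$. $\square$

For item 2, we hide many copies of a bad pair behind random permutations. We then show that a channel turns any multiaccurate output into approximately the bad reweighting.

*Proof of item 2.* Choose a $B$-bounded pair $(R_0,P_0)$ on a domain $\mathcal X_0$, and a partition $\{S_1,S_2\}$ whose reweighting $Q_0$ satisfies

$$\Delta(R_0\|Q_0)>\Delta(R_0\|P_0)+\beta .$$

By continuity, we may mix a little of $R_0$ into $P_0$ so that the ratio bounds are strict, and then perturb $P_0$ so that it is rational. After a splitting, we may assume that $P_0$ is uniform. Then $Q_0(y)=R_0(S_i)/|S_i|$ for $y\in S_i$. Again by continuity, there is an $\epsilon>0$ such that

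$$\Delta(R_1\|Q_1)>\Delta(R_0\|P_0)+\beta\tag{5}$$

whenever $R_1$ and $Q_1$ are pointwise within $\epsilon$ of $R_0$ and $Q_0$ respectively. Let $\alpha=\epsilon/2$ and $c=\epsilon/(2|\mathcal X_0|)$.

Let $\mathcal X=[N]\times\mathcal X_0$, let $P$ be uniform, and let $C=[N]\times S_1$. Draw independent uniformly random permutations $\pi_1,\dots,\pi_N$ of $\mathcal X_0$ that preserve $S_1$ and $S_2$, and set

$$R(j,x)=R_0(\pi_j(x))/N .$$

Then $(R,P)$ is a lift of $(R_0,P_0)$. So it is $B$-bounded, $\Delta(R\|P)=\Delta(R_0\|P_0)$, and $R(C)=R_0(S_1)$.

Suppose that an algorithm draws at most $c|\mathcal X|=\epsilon N/2$ samples and outputs $Q$. Let $J$ be the set of indices $j$ whose block $\{j\}\times\mathcal X_0$ contains a sample or has $Q$-mass above $2/(\epsilon N)$. Then $|J|\le\epsilon N$.

Condition on the samples and on the algorithm's coins, which fixes $Q$ and $J$. The likelihood of the samples involves only the permutations of the sampled blocks. So the $\pi_j$ with $j\notin J$ remain independent and uniform. We may assume that $|Q(C)-R(C)|\le\alpha$, since otherwise the algorithm has already failed.

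Define a channel $K$ from $\mathcal X$ to $\mathcal X_0$ as follows. If $j\notin J$, it maps $(j,x)$ to $\pi_j(x)$. If $j\in J$, it maps $(j,x)$ to a uniform point of the cell $S_i$ that contains $x$. Then

$$KR=\Big(1-\frac{|J|}{N}\Big)R_0+\frac{|J|}{N}\,Q_0,$$

which is pointwise within $\epsilon$ of $R_0$. For $y\in S_i$,

$$KQ(y)=\sum_{j\notin J}Q\big(j,\pi_j^{-1}(y)\big)+\sum_{j\in J}\frac{Q(\{j\}\times S_i)}{|S_i|}.$$

Its conditional mean is $Q([N]\times S_i)/|S_i|$, which is within $\epsilon/2$ of $Q_0(y)$. Its conditional variance is at most

$$\sum_{j\notin J}Q(\{j\}\times\mathcal X_0)^2\le\frac{2}{\epsilon N}.$$

By Chebyshev's inequality and a union bound, $KQ$ is pointwise within $\epsilon$ of $Q_0$, except with probability at most $8|\mathcal X_0|/(\epsilon^3N)$. When it is, data processing and (5) give

$$\Delta(R\|Q)\ge\Delta(KR\|KQ)>\Delta(R\|P)+\beta .$$

So for large $N$ the algorithm fails with probability at least $9/10$ on a random $R$, and hence also on some fixed $R$. $\square$

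**Corollary 6.2.** *Let $\Delta$ be continuous and satisfy data processing. Either $\Delta=\phi(D)$ for a continuous nondecreasing $\phi$, or there are constants $\alpha,\beta>0$ and $B$ for which the $(\alpha,\beta,B)$ improvement problem needs $\Omega(|\mathcal X|)$ samples, in the sense of Theorem 6.1.*

*Proof.* If $\beta_\Delta(B)>0$ for some $B$, apply item 2 of Theorem 6.1. Otherwise Theorem 5.1 gives (2). Then $\Delta$ is improving, and Corollary 4.8(b) applies. $\square$

In the first case, approximate soundness and improvement for all groups follow from [GNRSW22, Theorem 4.1]. For $B$-bounded pairs, that theorem shows that an $\alpha$-approximately multicalibrated partition gives multiaccuracy up to $\alpha$, and Equation (1) up to $2\alpha\log B/R(C)$. It remains to note that $D(R|_C\|P|_C)\le2\log B$ and that $\phi$ is uniformly continuous on bounded intervals.

## 7 Related work and discussion

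Soundness, improvement and multi-group attribution are due to [GNRSW22], who build on the multicalibrated partitions of [GRSW21]. Our results concern functions of a pair of distributions. They do not restrict quantities such as $\mathbb E_P[(R/P-Q/P)^2]$, which compare importance weights under a fixed third distribution and are related to the sandwiching bounds of [GRSW21].

Most characterizations of KL divergence start from an identity. Hobson [Hob69] and Leinster [Lei17] use the chain rule, and Baez and Fritz [BF14] use functoriality and convex linearity, each together with a regularity condition. Wilming, Gallego and Eisert [WGE17] use continuity, data processing, additivity and super-additivity. Additivity and data processing alone leave the mixtures of Rényi divergences [MPST21]. Other results fix a functional form. For example, on three or more points the only Bregman divergences with data processing are the multiples of KL [JCNVW14]. A separate line of work axiomatizes the rule of inference [SJ80, Csi91, TLV26]. Beyond invariance under splitting, Theorem 4.7 assumes no identity, functional form or regularity, and data processing is one of its conclusions.

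The closest earlier results come from resource theories. Building on Müller [Mül18], Rethinasamy and Wilde [RW20] show that KL divergence governs when a channel can convert one pair into another, given an external catalyst that may end up correlated with the system. Theorem 4.1 reaches a similar conclusion with different operations. It uses no general channel and no external catalyst, and it keeps $R$ fixed. Gour [Gou26] recently showed that a quantum divergence with a catalytic monotonicity property and a continuity property is a function of the quantum relative entropy. That axiom involves quantum catalysts, whereas ours is classical and needs no continuity.

Reweighting is a step of iterative proportional fitting [DS40, Csi75], and is also known as Jeffrey's rule [DZ82]. Fallis and Lewis [FL16] observed the related fact that conditioning on a true event can worsen the Brier score. Cherny and Grigoriev [CG07] showed that iterated conditional expectations on a nonatomic space can approximately rearrange a random variable, which parallels our use of iterated reweightings.

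Several of our techniques have precedents. The use of a reusable catalyst comes from [JP99]. The update in Lemma 5.2 is a Richardson–Lucy step [Ric72, Luc74] for a suitably chosen binary channel. The loss of $L^2/k$ along a path of $k$ small steps is familiar from thermodynamic length [NSAA85]. Hiding structure by independent permutations of small blocks is standard in distribution testing [Pan08].

Two questions remain. Theorem 4.1 gives no explicit bound on the number of reweightings, and we do not know whether the $O(\log^2B/g)$ moves of Theorem 5.1 can be matched without merging points. We also do not know whether two-cell partitions suffice for exact reachability.

## A Additional Proofs

### A.1 Proofs from Section 4

*Proof of Lemma 4.2.* (a) Let $M$ be a distribution on a splitting of $\mathcal X$. Define its profile to be the law of

$$y(z)=\big(\pi(z),\,M(z)/\tilde R(z)\big),\qquad z\sim\tilde R .$$

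Suppose that this profile is $\mu=\sum_i\mu_i$. Split each $z$ into points $(z,i)$ in proportions $\mu_i(y(z))/\mu(y(z))$, omitting those with proportion zero. Let $S_i$ consist of the points with index $i$. Then $S_i$ has mass $|\mu_i|$ under the lift of $R$, and mass $|\mu_i|\,\mathrm{av}(\mu_i)$ under the lift of $M$. So reweighting divides the model by $\mathrm{av}(\mu_i)$ on $S_i$, and the new profile is $\sum_i\mu_i^\circ$.

Carry this out for each step from $\nu_P$ to $\nu_{P'}$, and lift all the models and partitions to the last splitting. The final model has profile $\nu_{P'}$. Its ratio to $\tilde R$ is therefore $P'(x)/R(x)$ on the whole fiber of $x$, so it equals $\tilde P'$.

(b) Steps commute with multiplying a measure by a positive constant. Transform the nonzero summands one at a time, keeping each of the others as a separate cell. Those cells have mean $1$, so they do not change.

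(c) Make each atom a cell. $\square$

### A.2 Proofs from Section 5

*Proof of Lemma 5.3.* Let $T=(\log B)/2\ge2$, and define

$$G(R\|P)=\mathbb E_R\big[(\log(R/P)-T)_+\big],\qquad \Delta=D+\lambda G .$$

The function $w\mapsto\max(0,\,w\log w-Tw)$ is convex and vanishes at $1$, so $\Delta$ is an $f$-divergence.

Let $Q$ be an $(R,\mathcal S)$-reweighting of $P$, and let $v$ be the total variation distance between $Q$ and $P$. Since $(a+b)_+\le a_++b_+$ and $\log t\le t-1$,

$$G(R\|Q)-G(R\|P)\le\sum_{S\in\mathcal S}R(S)\Big(\log\frac{P(S)}{R(S)}\Big)_+\le\sum_{S\in\mathcal S}\big(P(S)-R(S)\big)_+=v .$$

By Equation (1) and Pinsker's inequality, $D(R\|Q)-D(R\|P)=-D(Q\|P)\le-2v^2$. Hence

$$\Delta(R\|Q)-\Delta(R\|P)\le\lambda v-2v^2\le\lambda^2/8 .$$

It remains to construct the pairs. Let $R'=(\frac14,\frac34)$ and $P'=(\frac1{4B},1-\frac1{4B})$. This pair is $B$-bounded, with $D(R'\|P')\le T/2$ and $G(R'\|P')=T/4$.

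Let $g=\lambda T/8=\lambda(\log B)/16$. Since $T\ge2$,

$$D(R'\|P')+g\le 5T/8\le T\tanh(T/2).$$

So some symmetric pair $(R,P)$ with parameter at most $T$ has $D(R\|P)=D(R'\|P')+g$. This pair is $B$-bounded and has $G(R\|P)=0$. Therefore

$$\Delta(R'\|P')-\Delta(R\|P)=\lambda T/4-g=g.\qquad\square$$
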